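# From Maximal Alignment to the Best Kernel for Tasks with a Common Input Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

Kernel-target alignment was proposed as a simple substitute for the margin when choosing a kernel. Its usual guarantees need the alignment to be large, which it cannot be when one kernel serves many different tasks. We prove a guarantee that depends only on the gap between the alignment and its maximum. The tasks are arbitrary, except that they share a known input distribution on a finite set of any size. The loss is the logistic loss, or a loss within a factor of two of the hinge loss.

Given any kernel whose mean alignment is within $(\gamma\epsilon/8)^4$ of the maximum, an efficient procedure uses $\mathrm{poly}(1/\gamma\epsilon)$ further labels to build a new kernel. Its average loss at margin $\gamma$ is within $\epsilon$ of that of the best of all kernels of unit trace. To compete with a finite family of kernels, the data that grow with the family can consist entirely of tasks with two labels each. We also prove that the conversion step cannot be omitted. Reweighting the spectrum of the most aligned kernel can lose an exponential factor in the margin, and with noisy labels so can every rule that picks a single kernel from two-label tasks.

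**Keywords:** Kernels, alignment, margin, learning to learn, transduction

## 1 Introduction

Cristianini, Shawe-Taylor, Elisseeff and Kandola [6] proposed judging a kernel by its alignment with the ideal kernel $y(x)y(x')$. Alignment is an average over pairs of labelled points, so it can be estimated and optimised without training a classifier. But what one wants in the end is a kernel under which classifiers do well. Does maximising the alignment lead to the best kernel?

The argument in [6], revisited for centred alignment in [5], bounds the error of a Parzen window by roughly one minus the alignment. It does not compare the chosen kernel with any other, and it says nothing when all alignments are small. This is the usual situation when a kernel has to serve many tasks. No kernel has mean alignment above $1/\sqrt n$ with $n$ orthogonal targets, although one kernel separates all of them with margin $1/\sqrt n$.

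We answer the question for tasks that share a known input distribution. If the most aligned kernel is used as it stands, the answer is no: it can need an exponentially small margin on tasks that another kernel separates with margin $\gamma$. Our main result is that it nevertheless contains almost all the information needed. Any kernel of nearly maximal alignment can be converted into one that is within $\epsilon$ of the best kernel, at the same margin, in logistic or hinge-type loss averaged over the tasks. The conversion uses $\mathrm{poly}(1/\gamma\epsilon)$ labels, however large the input space and however complicated the best kernel.

This changes the data required for learning a kernel. The bounds of Pentina and Ben-David [15] need of the order of $1/\gamma^2$ labels in every task, with a number of tasks that grows with the kernel family. Aliakbarpour et al. [1] show that $d+2$ labels per task are necessary and sufficient for selecting a $d$-dimensional representation for noise-free halfspaces. Both allow the input distribution to vary between tasks. When it is common and known, we show that all but $\mathrm{poly}(1/\gamma\epsilon)$ of the tasks need only two labels. Kong et al. [10] divide the work between small and large tasks in a similar way for mixtures of linear regressions. There the targets lie in the subspace found from the small tasks. Here they need not even be separable in it.

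The proof uses the fact that some losses depend on the labels only through a linear term [14]. It is related to the fact that a threshold function is determined by its low order or large Fourier coefficients [4, 8]. We use it to show that Parzen windows can stand in for the labels while the kernel is being optimised, even when they are poor classifiers themselves.

We define the mean alignment (Section 2), relate it to the loss of a kernel (Section 3), and give the conversion (Section 4). We then treat families of kernels and two-label tasks (Section 5) and prove the lower bounds (Section 6).

## 2 Alignment

Let $X$ be a finite set with a known distribution $P$ of full support. In transduction $X$ is the pool of unlabelled points. None of our bounds on the number of labels depends on $|X|$.

For functions we write $\langle f,g\rangle=\mathbb E_P[fg]$, with norm $\|f\|$, and $(f\otimes f)(x,x')=f(x)f(x')$. We identify a kernel $k$ with the positive semidefinite operator $(kg)(x)=\mathbb E_{x'}[k(x,x')g(x')]$. Thus

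$$\operatorname{tr}k=\mathbb E[k(x,x)],\qquad \langle k_1,k_2\rangle_F=\mathbb E[k_1(x,x')k_2(x,x')]=\operatorname{tr}(k_1k_2),$$

and $\|k\|_{op}\le\|k\|_F\le\operatorname{tr}k$. Let $\mathcal P$ be the set of all kernels of trace at most 1. It contains every kernel whose feature vectors have norm at most 1.

An *environment* is a distribution over tasks $t$. An example from task $t$ is a point $x\sim P$ with a label $y\in\{-1,+1\}$ of conditional mean $\eta_t(x)$. Examples are independent given $t$. We assume nothing about the functions $\eta_t$.

**Definition 1 Mean alignment** *The mean ideal kernel is $\bar k=\mathbb E_t[\eta_t\otimes\eta_t]$. The mean alignment of a kernel $k\neq0$ is*

$$A(k)=\frac{\langle k,\bar k\rangle_F}{\|k\|_F}=\frac{\mathbb E[yy'k(x,x')]}{\|k\|_F},$$

*where $(x,y)$ and $(x',y')$ are two examples from the same random task.*

This is the population alignment of [6], averaged over tasks. Since $\operatorname{tr}\bar k\le1$, its maximum is $A^*=\|\bar k\|_F\le1$, attained at $\bar k$ when $\bar k\ne0$.

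We consider losses of the form

$$\ell(y,u)=\Psi(u)-yu,\qquad \Psi\text{ convex and 1-Lipschitz},\quad \Psi(u)\ge|u|.$$

The choice $\Psi(u)=\ln(2\cosh u)$ gives the logistic loss $\ln(1+e^{-2yu})$. The choice $\Psi(u)=\max(1,|u|)$ gives $\max(0,1-yu,-2yu)$, which we call the *hinge-type loss*. It lies between the hinge loss and twice the hinge loss. In particular it bounds the classification error and vanishes when $yu\ge1$.

**Definition 2 Loss of a kernel** *Let $H_\gamma(k)=\{k^{1/2}g:\|g\|\le1/\gamma\}$ be the set of linear functions in the feature space of $k$ with weight norm at most $1/\gamma$. For any real function $f$ on $X$ put*

$$\Lambda(k;f)=\min_{h\in H_\gamma(k)}\big(\mathbb E[\Psi(h(x))]-\langle f,h\rangle\big).$$

*The loss of $k$ at margin $\gamma$ is $L_\gamma(k)=\mathbb E_t\Lambda(k;\eta_t)$.*

Thus $L_\gamma(k)$ is the average over tasks of the least expected loss in $H_\gamma(k)$. For $k\in\mathcal P$ this class has Rademacher complexity at most $1/(\gamma\sqrt m)$, and $\ell$ is 2-Lipschitz in $u$. Hence minimising the empirical loss on $m$ examples of a new task gives expected loss at most

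$$L_\gamma(k)+4/(\gamma\sqrt m) \tag{1}$$

by the standard symmetrisation and contraction argument [2].

Throughout Sections 3 to 5 we fix $\gamma,\epsilon\in(0,1]$ and write

$$\mu=\gamma\epsilon/8.$$

## 3 Generalization

Let $V$ be a subspace of functions, $\Pi$ the orthogonal projection onto it, and $Q=I-\Pi$. If $\psi_1,\dots,\psi_r$ is an orthonormal basis of $V$, then $\Pi\eta_t$ is the expected Parzen window of task $t$ for the kernel $\sum_j\psi_j\otimes\psi_j$. We ask what happens if it is used in place of the labels.

**Definition 3 Residual alignment** *The residual alignment of $k$ outside $V$, and the loss of $k$ on the Parzen windows, are*

$$R_V(k)=\langle QkQ,\bar k\rangle_F,\qquad L^V_\gamma(k)=\mathbb E_t\Lambda(k;\Pi\eta_t).$$

The function $\Pi\eta_t$ may be far from $\eta_t$, may often have the wrong sign, and need not take values in $[-1,1]$. The next theorem shows that only the residual alignment matters.

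**Theorem 4** *For every kernel $k$ and subspace $V$,*

$$|L_\gamma(k)-L^V_\gamma(k)|\le\sqrt{R_V(k)}/\gamma.$$

*In particular, suppose that $\hat k\in\mathcal P$ satisfies*

$$L^V_\gamma(\hat k)\le\min_{k\in\mathcal P}L^V_\gamma(k)+4\mu/\gamma \tag{2}$$

*and $R_V(\hat k)\le4\mu^2$. Then $L_\gamma(\hat k)\le L_\gamma(k)+\epsilon$ for every $k\in\mathcal P$ with $R_V(k)\le4\mu^2$.*

**Proof**: At $h=k^{1/2}g\in H_\gamma(k)$, the objectives defining $\Lambda(k;\eta_t)$ and $\Lambda(k;\Pi\eta_t)$ differ by

$$|\langle Q\eta_t,k^{1/2}g\rangle|\le\|k^{1/2}Q\eta_t\|/\gamma.$$

Their minima differ by no more. Since $\mathbb E_t\|k^{1/2}Q\eta_t\|^2=\operatorname{tr}(QkQ\bar k)=R_V(k)$, the first claim follows from Jensen's inequality. For the second,

$$L_\gamma(\hat k)\le L^V_\gamma(\hat k)+\frac{2\mu}\gamma\le L^V_\gamma(k)+\frac{6\mu}\gamma\le L_\gamma(k)+\frac{8\mu}\gamma.\ \square$$

The minimum in (2) is over all of $\mathcal P$, so the features of $\hat k$ are free to lie outside $V$.

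## 4 Algorithms

We now show how to achieve (2). The value of a support vector machine is convex in the kernel [11], so we can use stochastic gradient descent over kernels of bounded trace, as is done for linear representations in [7]. We use the following standard result, which combines a regret bound with Azuma's inequality.

**Theorem 5** *(Zinkevich [17]; Cesa-Bianchi, Conconi and Gentile [3]) Let $\mathcal C$ be a compact convex set of diameter at most $D$ in a Euclidean space. Let $F_1,\dots,F_n$ be i.i.d. random convex $G$-Lipschitz functions on $\mathcal C$ with mean $F$. Fix $c_1\in\mathcal C$, and let $c_{i+1}$ be the projection onto $\mathcal C$ of $c_i-Dg_i/(G\sqrt n)$, where $g_i$ is a subgradient of $F_i$ at $c_i$ of norm at most $G$. Then with probability at least $1-\delta$,*

$$F\Big(\frac1n\sum_{i=1}^nc_i\Big)\le\min_{\mathcal C}F+DG\,\frac{1+\sqrt{8\ln(1/\delta)}}{\sqrt n}.$$

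Our assumptions on $\Psi$ give $\Psi(u)=\max_{|a|\le1}(au-\Psi^*(a))$, where the conjugate $\Psi^*$ is finite, convex and continuous on $[-1,1]$. By the minimax theorem,

$$\Lambda(k;f)=\max_{\alpha:X\to[-1,1]}\Big(-\mathbb E[\Psi^*(\alpha)]-\frac1\gamma\sqrt{\langle f-\alpha,k(f-\alpha)\rangle}\Big).$$

We smooth the square root and define

$$\Lambda_\mu(k;f)=\max_{\alpha:X\to[-1,1]}\Big(-\mathbb E[\Psi^*(\alpha)]-\frac1\gamma\sqrt{\mu^2+\langle f-\alpha,k(f-\alpha)\rangle}\Big). \tag{3}$$

Then $\Lambda-\mu/\gamma\le\Lambda_\mu\le\Lambda$.

**Conversion.** The input is a sequence of functions $f_1,\dots,f_n$ of norm at most 1. Set $k_1=0$, and for $i=1,\dots,n$ do the following.

1. Find a maximiser $\alpha_i$ in (3) for $k_i$ and $f_i$, breaking ties by a fixed rule. Put $z_i=f_i-\alpha_i$.
2. Let $k_{i+1}$ be the Frobenius projection onto $\mathcal P$ of
$$k_i+\frac{\mu\; z_i\otimes z_i}{2\sqrt{n(\mu^2+\langle z_i,k_iz_i\rangle)}}.$$

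The output is $\hat k=\frac1n\sum_{i=1}^nk_i$.

Step 1 is a concave maximisation over a box, like the dual of a support vector machine. Step 2 adds the ideal kernel of the residual $z_i$ and soft-thresholds the eigenvalues. The cost is therefore $n$ convex programs and $n$ eigendecompositions of size at most $|X|$. New features enter through $\alpha_i$, which depends nonlinearly on the previous ones.

**Lemma 6** *Let $\hat f$ be a random function of norm at most 1, jointly distributed with $t$, such that $\mathbb E\|\hat f-\Pi\eta_t\|\le\mu$. Run the conversion on*

$$n=\lceil32(1+8\ln(1/\delta))\mu^{-4}\rceil$$

*independent copies of $\hat f$. Then (2) holds with probability at least $1-\delta$. If $\dim V\le\mu^{-4}$, such an $\hat f$ can be computed from $\lceil\mu^{-6}\rceil$ examples of task $t$.*

**Proof**: For fixed $\alpha$, put $z=f-\alpha$. The expression in (3) is convex in $k$, with gradient

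$$-\frac{z\otimes z}{2\gamma\sqrt{\mu^2+\langle z,kz\rangle}}.$$

When $\|f\|\le1$ we have $\|z\|\le2$, so this has Frobenius norm at most $G=2/(\gamma\mu)$. Hence $\Lambda_\mu(\cdot\,;f)$ is convex and $G$-Lipschitz on $\mathcal P$, and the gradient at a maximiser is a subgradient. The set $\mathcal P$ has diameter at most $D=2$.

The conversion is exactly the iteration of Theorem 5 for $F(k)=\mathbb E\Lambda_\mu(k;\hat f)$. So with probability at least $1-\delta$,

$$F(\hat k)-\min_{\mathcal P}F\le\frac4{\gamma\mu}\sqrt{\frac{2(1+8\ln(1/\delta))}n}\le\frac\mu\gamma.$$

For $k\in\mathcal P$ every $h\in H_\gamma(k)$ has $\|h\|\le1/\gamma$, and therefore $|\Lambda(k;f)-\Lambda(k;f')|\le\|f-f'\|/\gamma$. It follows that

$$L^V_\gamma(k)-2\mu/\gamma\le F(k)\le L^V_\gamma(k)+\mu/\gamma.$$

The last two displays give (2).

For the final claim, take $m$ examples of task $t$ and form the Parzen window

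$$\frac1m\sum_{i=1}^my_i\sum_{j=1}^r\psi_j(x_i)\psi_j.$$

Its mean is $\Pi\eta_t$. Each of its $r$ coefficients has variance at most $1/m$, so its expected squared error is at most $r/m\le\mu^2$. Let $\hat f$ be its projection onto the unit ball. This does not increase the error, because $\|\Pi\eta_t\|\le1$. □

We can now prove the main result.

**Theorem 7** *Consider any environment with a common known input distribution, and any loss of the form in Section 2. Let $k_0$ be any kernel with*

$$A(k_0)\ge A^*-\mu^4.$$

*From $k_0$ and $O(\mu^{-4}\ln(2/\delta))$ random tasks with $\lceil\mu^{-6}\rceil$ labels each, the conversion produces $\hat k\in\mathcal P$ such that, with probability at least $1-\delta$,*

$$L_\gamma(\hat k)\le\min_{k\in\mathcal P}L_\gamma(k)+\epsilon.$$

**Proof**: Scale $k_0$ so that $\|k_0\|_F=1$. Let $V$ be the span of its eigenfunctions with eigenvalue above $\mu^2$. The squared eigenvalues sum to 1, so $\dim V\le\mu^{-4}$.

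Write $A=A(k_0)\in[0,1]$. The kernel $Ak_0$ is the orthogonal projection of $\bar k$ onto the line through $k_0$, so

$$\|\bar k-Ak_0\|_F^2=(A^*)^2-A^2\le2\mu^4.$$

For a unit vector $g$ orthogonal to $V$ this gives

$$\langle g,\bar kg\rangle\le A\langle g,k_0g\rangle+\sqrt2\,\mu^2\le4\mu^2.$$

Hence $R_V(k)=\operatorname{tr}(k\,Q\bar kQ)\le4\mu^2$ for all $k\in\mathcal P$ at once, including the output $\hat k$. Lemma 6 gives (2), and Theorem 4 completes the proof. □

For example, suppose that some normalised kernel separates every task with margin $\gamma$. Then $\hat k$ has average hinge loss at most $\epsilon$ at that margin. By (1), a new task is learned to expected error $2\epsilon$ from $O(1/(\gamma\epsilon)^2)$ labels.

**Remark.** At fixed $\gamma$, the fourth power of $\epsilon$ in the hypothesis cannot be lowered. Take the hinge-type loss, $\gamma=1/\sqrt2$, and two equally likely tasks $\eta_1=1$ and $\eta_2=a\sigma$, where $0<a\le1$ and $\sigma$ is an unknown, uniformly random sign function.

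The constant kernel $k_0=1$ has $A\ge1/2$ and $\|\bar k-k_0/2\|_F=a^2/2$. Hence $A^*-A\le(A^*)^2-A^2\le a^4/4$. The kernel $(1+\sigma\otimes\sigma)/2$ has loss at most $(1-a)/2$.

A kernel $k\in\mathcal P$ built from $k_0$ and $m\ge1$ labels has $\mathbb E\langle\sigma,k\sigma\rangle\le m/|X|$, because the unseen signs are independent. Its expected loss is therefore at least $(1-a\sqrt{2m/|X|})/2$. As $|X|$ grows, an excess of $a/2$ is unavoidable.

## 5 Concentration

Theorem 7 starts from a kernel that nearly maximises the alignment among all kernels. In practice one searches a family, which may contain nothing close to $\bar k$. We show that it is then enough to maximise the residual alignment over the family a bounded number of times.

A *two-label task* is a pair of examples from a fresh random task. For $k\in\mathcal P$, the variable $yy'(QkQ)(x,x')$ has mean $R_V(k)$ and second moment $\|QkQ\|_F^2\le1$. It may take large values, so we estimate its mean by a median of means.

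**Theorem 8** *(see Lugosi and Mendelson [12]) Let a random variable have variance at most $v^2$, and let $0<\xi\le v$. The median-of-means estimator based on $O(v^2\xi^{-2}\ln(2/\delta))$ independent copies is within $\xi$ of the mean with probability at least $1-\delta$.*

**Theorem 9** *For any environment and loss as in Theorem 7, and any finite family $\mathcal K\subset\mathcal P$, there is a procedure that uses*

- *$O(\mu^{-6}\ln(|\mathcal K|/\mu\delta))$ two-label tasks, and*
- *$O(\mu^{-6}\ln(1/\mu\delta))$ tasks with $\lceil\mu^{-6}\rceil$ labels each,*

*and outputs $\hat k\in\mathcal P$ such that, with probability at least $1-\delta$,*

$$L_\gamma(\hat k)\le\min_{k\in\operatorname{conv}\mathcal K}L_\gamma(k)+\epsilon.$$

**Proof**: Start with $V=\{0\}$. Repeat the following steps with fresh data, for at most $\lfloor\mu^{-2}\rfloor+1$ rounds.

1. Run the conversion for $V$ as in Lemma 6, obtaining $\hat k$.
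2. From two-label tasks, estimate $R_V(k)$ to within $\mu^2$ for every $k\in\mathcal K\cup\{\hat k\}$.
3. If no estimate exceeds $3\mu^2$, output $\hat k$. Otherwise take a kernel $k$ whose estimate does. Add to $V$ the span $U$ of the eigenfunctions of $QkQ$ with eigenvalue above $\mu^2$.

In step 3, $U$ is orthogonal to $V$, and $\dim U\le\mu^{-2}$ because $\operatorname{tr}(QkQ)\le1$. So $\dim V\le\mu^{-4}$ at the start of every round, as Lemma 6 requires.

Allow failure probability $\mu^2\delta/4$ for each conversion and $\mu^2\delta/(4|\mathcal K|+4)$ for each estimate. Lemma 6 and Theorem 8 give the stated amounts of data, and the total failure probability is at most $\delta$. Assume that nothing fails.

Whenever $V$ is enlarged we have $R_V(k)>2\mu^2$. Also $QkQ\preceq\Pi_U+\mu^2I$, where $\Pi_U$ is the projection onto $U$. Therefore

$$2\mu^2<\operatorname{tr}(QkQ\bar k)\le\operatorname{tr}(\Pi_U\bar k)+\mu^2.$$

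So $\operatorname{tr}(\Pi\bar k)$ increases by more than $\mu^2$. It never exceeds 1, and hence the procedure stops within the allotted rounds.

On stopping, $R_V\le4\mu^2$ on $\mathcal K\cup\{\hat k\}$. Since $R_V$ is linear, the same holds on $\operatorname{conv}\mathcal K$. Theorem 4 now applies. □

The larger tasks can be dispensed with altogether, at the price of exhaustive search and of returning a list of kernels.

**Theorem 10** *In the setting of Theorem 9 there is a procedure that uses only two-label tasks,*

$$O\big(\mu^{-6}\ln(|\mathcal K|/\delta)+\mu^{-14}\ln(1/\mu)\big)$$

*in number, and outputs a list $\mathcal D\subset\mathcal P$ with $\ln|\mathcal D|=O(\mu^{-8}\ln(1/\mu))$. With probability at least $1-\delta$, some member of the list has loss at most $\min_{\operatorname{conv}\mathcal K}L_\gamma+\epsilon$. In that event a new random task can be learned from $O(\mu^{-10}\ln(1/\mu))$ labels with expected loss at most $\min_{\operatorname{conv}\mathcal K}L_\gamma+2\epsilon$.*

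**Proof**: For $V$ of dimension $r\le\mu^{-4}$, fix a $\mu$-net of its unit ball with at most $(3/\mu)^r$ points. Take $n$ from Lemma 6 with $\delta=1/2$. Let $\mathcal D_V$ be the set of outputs of the conversion on all sequences of $n$ net points. It is defined without labels, and $\ln|\mathcal D_V|\le nr\ln(3/\mu)$.

Apply Lemma 6 with $\hat f$ equal to a net point nearest to $\Pi\eta_t$. This shows that some member of $\mathcal D_V$ satisfies (2).

Now run the procedure of Theorem 9 without step 1, testing $\mathcal K\cup\mathcal D_V$ in step 2 and returning $\mathcal D=\mathcal D_V$ on stopping. The same analysis shows that $R_V\le4\mu^2$ on $\operatorname{conv}\mathcal K$ and on all of $\mathcal D$. Theorem 4 gives the first claim.

For a new task, use $\lceil4\mu^{-2}\rceil$ labels to train a function $h_k\in H_\gamma(k)$ for each $k\in\mathcal D$. By (1), the function for the good kernel has expected loss at most $\min_{\operatorname{conv}\mathcal K}L_\gamma+\epsilon+\epsilon/4$.

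Since $|\ell(y,u)-\Psi(0)|\le2|u|$, the loss of each $h_k$ has variance at most $4/\gamma^2$ and mean within $2/\gamma$ of $\Psi(0)$. By Theorem 8, another $O(\mu^{-2}\ln(|\mathcal D|/\mu))$ labels estimate all these means to within $\epsilon/8$, except with probability $\mu$. Choosing the smallest estimate adds at most $\epsilon/4+4\mu/\gamma=3\epsilon/4$ to the expected loss. □

**Remark.** A polynomial bound of this kind is false for general classes of small VC dimension. On $X=\mathbb F_2^d$ with the uniform distribution, take the tasks $\pm\sigma(x)(-1)^{t\cdot x}$, where $\sigma$ is an unknown, uniformly random sign function. They form a class of VC dimension at most $d+1$. The law of a two-label task does not depend on $\sigma$. So a new task cannot be predicted better than chance at a point that has appeared only in two-label tasks, and $\Omega(2^d)$ further labels are needed.

## 6 Counterexamples

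We now show that the conversion cannot be omitted. Throughout this section the loss is the hinge-type loss, and $c,C$ denote positive absolute constants.

Both examples use $Z=\mathbb F_3^d$ with the uniform distribution. Let $s(t,z)$ be the number of coordinates in which $t$ and $z$ agree. If either argument is uniform, $s$ has the binomial law $\pi$ with parameters $d$ and $1/3$. Let $E_j$ be the space of real functions in the span of the characters with exactly $j$ nonzero frequencies. Its dimension is $\binom dj2^j\ge2^j$. We need two standard facts.

**(a)** An operator on $L^2(Z)$ whose kernel depends only on $s$ acts as a scalar on each $E_j$. Indeed, it is a convolution that commutes with permuting and negating coordinates.

**(b)** If $g\in E_0+\dots+E_{q-1}$ and $z$ is fixed, then $\mathbb E_t[g(t)\mid s(t,z)=s]$ is a polynomial in $s$ of degree less than $q$. Indeed, conditioning on the set of agreeing coordinates gives a polynomial of degree less than $q$ in their indicators, and one then symmetrises as in [13].

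In [6] a kernel is adapted by changing its eigenvalues while keeping its eigenvectors. Call $k$ a *spectral reweighting* of $\bar k$ if $k=\varphi(\bar k)$ for some nonnegative function $\varphi$ of the eigenvalues. This includes $\bar k$ itself, its truncations and its whitened versions.

**Theorem 11** *For arbitrarily small $\gamma$ there is a noise-free environment with the following properties. Some kernel with $k(x,x)\le1$ separates every task with margin $\gamma$, so that its loss $L_\gamma$ is zero. Yet every spectral reweighting $k\in\mathcal P$ of $\bar k$ has*

$$L_{\gamma'}(k)\ge\gamma/20\qquad\text{for all }\gamma'\ge\exp(-c\gamma^{-1/12}).$$

**Proof**: Tasks $t$ are uniform in $Z$. A point is $x=(z,a,b)$, chosen uniformly among $z\in Z$ and integers $0\le a\le b\le d-1$. Its label is $y_t(x)=+1$ if $a<s(t,z)\le b$, and $-1$ otherwise.

*The margin.* The quantity $-(s-a-\frac12)(s-b-\frac12)$ has sign $y_t(x)$ and absolute value at least $1/4$. Let $e(\cdot)$ be the one-hot encoding of $Z$. Then $s-a-\frac12$ is the inner product of $(e(t),\sqrt d)$ with $(e(z),-(a+\frac12)/\sqrt d)$. Both vectors have norm at most $\sqrt{2d}$, and the same holds with $b$ in place of $a$. Taking tensor products gives margin $\gamma=1/(16d^2)$.

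*The spectrum.* Put $q=\lfloor(\sqrt d/7)^{1/3}\rfloor$. Define $(Mg)(x)=\mathbb E_t[g(t)y_t(x)]$, so that $\bar k=MM^*$, and let

$$W=M(E_0+\dots+E_{q-1}).$$

By symmetry the kernel of $M^*M$ depends only on $s(t,t')$. By (a), each eigenspace of $\bar k$ with positive eigenvalue is therefore a sum of spaces $ME_j$, each of dimension $\dim E_j$. The null space has dimension at least $|X|-3^d\ge2^q$.

So every eigenspace of $\bar k$ either lies in $W$ or has dimension at least $2^q$. On those of the second kind, a spectral reweighting $k\in\mathcal P$ has eigenvalue at most $2^{-q}$. It follows that every $h\in H_{\gamma'}(k)$ is within distance $2^{-q/2}/\gamma'$ of $W$.

*Functions in $W$ make errors.* Let $J=7q^3\le\sqrt d$. Fix $h\in W$, and fix $t$ and $z$ such that $s_0=s(t,z)$ satisfies $1\le s_0\le d/3-J$. We claim that $y_th\le0$ at $(z,a,b)$ for some $a,b$.

By (b) there is a polynomial $p$ of degree less than $q$ such that

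$$h(z,a,b)=2\Big(\sum_{a<s\le b}\pi(s)p(s)-\tau\Big),\qquad\tau=\frac12\sum_s\pi(s)p(s).$$

Suppose the claim fails. Put $\theta=\pi(s_0)p(s_0)$ and $S_j=\sum_{s_0<s\le s_0+j}\pi(s)p(s)$. An empty interval gives $\tau>0$, and the interval $\{s_0\}$ gives $\theta>\tau$. The intervals $(s_0,s_0+j]$ and $(s_0-1,s_0+j]$ give $S_j<\tau$ and $\theta+S_j>\tau$. Hence

$$|S_j|<\theta\qquad(1\le j\le J). \tag{4}$$

Let $U_n$ be a sum of $n$ independent variables uniform on $\{1,\dots,7q\}$. Then $\mathbb E\,p(s_0+U_n)$ is a polynomial in $n$ of degree less than $q$. We evaluate it at the squares, a device used in [16], and take a finite difference of order $2q$:

$$\sum_{i=-q}^q(-1)^i\binom{2q}{q+i}\,\mathbb E\,p(s_0+U_{i^2})=0.$$

The central binomial coefficient is the largest, so

$$\theta\le2\sum_{i=1}^q\big|\pi(s_0)\,\mathbb E\,p(s_0+U_{i^2})\big|. \tag{5}$$

Fix $i$ and let $u$ be the probability mass function of $U_{i^2}$. It is supported on $\{1,\dots,J\}$. Being a convolution with a uniform law, it satisfies $\max u\le1/(7q)$ and $\sum_j|u(j)-u(j+1)|\le2/(7q)$.

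Since $\pi$ is nondecreasing up to $d/3$, the ratio $\pi(s_0)/\pi(s_0+j)$ is nonincreasing and lies in $(0,1]$ for $j\le J$. Let $w(j)$ be this ratio times $u(j)$, with $w(J+1)=0$. Then $\sum_{j=1}^J|w(j)-w(j+1)|\le3/(7q)$. Summation by parts and (4) give

$$\big|\pi(s_0)\,\mathbb E\,p(s_0+U_{i^2})\big|=\Big|\sum_{j=1}^JS_j\big(w(j)-w(j+1)\big)\Big|\le\frac{3\theta}{7q}.$$

Now (5) reads $\theta\le6\theta/7$, which contradicts $\theta>0$ and proves the claim.

*The loss.* By the central limit theorem, the probability that $1\le s\le d/3-\sqrt d$ exceeds $1/100$ for large $d$. There are at most $d^2$ pairs $(a,b)$. So for every task $t$ and every $h\in W$,

$$P(y_th\le0)\ge1/(100d^2)=0.16\,\gamma.$$

Let $\gamma'\ge2^{-q/4}$ and $h\in H_{\gamma'}(k)$. Then $h$ is within $2^{-q/4}$ of $W$, and Markov's inequality gives

$$P(y_th\le\tfrac12)\ge0.16\,\gamma-4\cdot2^{-q/2}\ge\gamma/10$$

for large $d$. The loss of $h$ is therefore at least $\gamma/20$. Finally, $q$ is of order $\gamma^{-1/12}$. □

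In this same environment, Theorem 7 turns $\bar k$ into a kernel with loss below $\gamma/40$ at margin $\gamma$, using $\mathrm{poly}(1/\gamma)$ labels.

Could some other transformation of $\bar k$ do as well without any further labels? For noisy environments it cannot, and so the list in Theorem 10 cannot be replaced by a single kernel.

**Theorem 12** *For arbitrarily small $\gamma$ there are an input distribution, a finite family $\mathcal K\subset\mathcal P$ and a finite set of environments with the following property. For every procedure that sees only two-label tasks, however many, and outputs one kernel $\hat k\in\mathcal P$, one of the environments has*

$$\mathbb E\,L_{\gamma'}(\hat k)\ge\min_{k\in\mathcal K}L_\gamma(k)+c\gamma^4\qquad\text{for all }\gamma'\ge\exp(-c/\gamma).$$

**Proof**: Let $X=Z$ and $s_0=\lfloor d/3\rfloor$. Define

$$\eta_t(z)=\frac{s(t,z)-s_0-\frac12}{2d},\qquad m_t=\operatorname{sign}\eta_t,$$

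so that $1/(4d)\le|\eta_t|\le1/2$.

Let $j$ be least with $(3^j-1)/2\ge d$. Choose a $j\times d$ matrix over $\mathbb F_3$ with pairwise linearly independent columns, and let $\Gamma\subset Z$ be its row space. Then $|\Gamma|\le6d$, and the coordinates of a uniform element of $\Gamma$ are uniform and pairwise independent.

For $u\in Z$, environment $u$ draws $t$ uniformly from $u+\Gamma$. The quantities $\mathbb E_t\eta_t(z)$ and $\mathbb E_t[\eta_t(z)\eta_t(z')]$ involve at most two coordinates of $t$ at a time. So the law of a two-label task does not depend on $u$.

Let $\mathcal K$ consist of the kernels $k_u=|\Gamma|^{-1}\sum_{t\in u+\Gamma}m_t\otimes m_t$, and put $\gamma=(6d)^{-1/2}$. Then $m_t\in H_\gamma(k_u)$ for $t\in u+\Gamma$. In environment $u$ we thus have $L_\gamma(k_u)\le L_0$, where $L_0=1-\mathbb E_z|\eta_t(z)|$ does not depend on $t$.

For $0<\eta\le1/2$ and real $v$, checking the cases $v\le1$ and $v>1$ gives

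$$\max(1,|v|)-\eta v-(1-\eta)\ge\eta|v-1|.$$

The case of negative $\eta$ is symmetric. Hence any function $h$ has, on task $t$, loss at least

$$L_0+\frac1{4d}\,\mathbb E_z|h(z)-m_t(z)|. \tag{6}$$

Choose $u$ uniformly. Then $t$ is uniform in $Z$ and independent of $\hat k$. It remains to show that no fixed $k\in\mathcal P$ approximates the functions $m_t$ on average.

Let $q=\lfloor\sqrt d\rfloor$. Define $\xi$ by

$$\pi(s)\xi(s)=(-1)^i\binom qi2^{-q}\qquad\text{for }s=s_0-\lfloor q/2\rfloor+i,\quad0\le i\le q,$$

and $\xi=0$ elsewhere. On this window $\pi\ge1/(C\sqrt d)$ by the local central limit theorem, so $|\xi|\le C\sqrt d$. Put $\xi_t(z)=\xi(s(t,z))$. The formula for partial alternating sums of binomial coefficients gives

$$|\langle m_t,\xi_t\rangle|=2^{1-q}\binom{q-1}{\lfloor q/2\rfloor}\ge\frac1q.$$

Let $\Xi$ be the operator with kernel $\xi(s(t,z))$. A finite difference of order $q$ annihilates polynomials of lower degree, so by (b) $\Xi$ vanishes on $E_0,\dots,E_{q-1}$. By (a) its nonzero eigenvalues have multiplicity at least $2^q$. Its Frobenius norm is at most $C\sqrt d$, so $\|\Xi\|_{op}\le C\sqrt d\,2^{-q/2}$.

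Take $\gamma'=2^{-q/4}$ and any functions $h_t\in H_{\gamma'}(k)$. Then

$$\mathbb E_t|\langle h_t,\xi_t\rangle|\le\frac{\sqrt{\mathbb E_t\langle\xi_t,k\xi_t\rangle}}{\gamma'}=\frac{\sqrt{\operatorname{tr}(k\,\Xi^2)}}{\gamma'}\le C\sqrt d\,2^{-q/4}\le\frac1{2q}$$

for large $d$. Therefore $C\sqrt d\;\mathbb E_{t,z}|h_t-m_t|\ge1/(2q)$.

By (6), the expected excess over $L_0$, averaged over $u$, is at least $1/(8Cd^2)$, which is of order $\gamma^4$. Some $u$ attains this average. Increasing $\gamma'$ cannot decrease the loss, and $q$ is of order $1/\gamma$. □

## 7 Conclusions

For tasks with a common known input distribution, a kernel of nearly maximal alignment is only $\mathrm{poly}(1/\gamma\epsilon)$ labels away from a kernel within $\epsilon$ of the best at margin $\gamma$. All the labelled data whose amount grows with the kernel family can be spent on measuring alignments, two labels at a time. The remaining step is necessary, and spectral reweighting cannot replace it.

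The guarantees concern the loss averaged over tasks. They are additive for the logistic and hinge-type losses, and lose a factor of two for the ordinary hinge loss. The kernel produced need not belong to the family it competes with. We have not optimised the polynomials, and the true number of labels needed for the conversion remains open.
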